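# When No Protocol Makes Honesty Enough in AI Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

AI debate lets a verifier check a long computation while consulting a human only a few times. A debater on the correct side may have many ways to win, and its choice among them can carry information unrelated to the task. This has been demonstrated for one protocol. Could a better protocol make the winning argument essentially unique?

We show that this is impossible in general when human judgement is stochastic. Consider a computation that uses $T$ judgements, and a debate with a public record that ends in an audit of $r\le T/20$ judgements. We give a task on which every such protocol with small error lets the truthful debater transmit $\Omega(T/(\sqrt r\log T))$ bits, using only strategies that defeat every opponent with high probability. The protocol is required only to reach the correct verdict. Conversely, a simple protocol permits only $O(T/\sqrt r+\log T)$ bits for every stable polynomial-time computation. Thus about $\sqrt T$ bits remain available even when the verifier pays for a twentieth of the judgements. A polynomial lower bound persists when all questions have logarithmic length.

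## 1 Introduction

Scalable oversight seeks reliable verdicts on work that is too expensive for the overseer to repeat. In debate, two capable agents take opposite sides and a weaker verifier settles their dispute (Irving et al., 2018). Brown-Cohen et al. (2023) model human judgement as a stochastic oracle. They show that a constant number of judgements suffices to check a long computation that is insensitive to small changes in the oracle.

Holland, Zhu and Xue (2026) observe that this protocol also provides a communication channel. A debater that shifts each of $T$ probability reports by a small amount $\Delta$ keeps its chance of winning and discloses $\Omega(\min\{1,\Delta^2T\})$ bits about a hidden binary hypothesis. They add a drift check that defeats persistent shifts, while noting that it does not establish confidentiality.

Many other repairs are conceivable. Reports could be rounded, hashed, drawn from a random codebook, or replaced by a recursive argument that never writes down the computation. With a deterministic oracle, little repair is needed: one debater writes the unique correct run and the other points to an error. We ask how much freedom the winner retains under the *best* protocol when the oracle is stochastic.

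### 1.1 Solution

We measure this freedom by the *admissible capacity* of a protocol. It counts the hypotheses that a truthful debater can signal through the record, when the strategy for each hypothesis must win against every opponent with high probability.

An arbitrary protocol need not contain probability reports that a debater could shift. We therefore construct strategies directly from its game tree, by rewarding unpredictable moves and penalising the risk of losing. If these strategies make few unpredictable moves, the record varies slowly with the oracle. Such a record cannot tell the verifier where to look, which contradicts correctness.

### 1.2 Contributions

First, we prove a lower bound of $\Omega(T/(\sqrt r\log T))$ bits (Theorem 1). It allows many rounds and fresh verifier coins between messages, and assumes nothing about what the messages mean.

Second, we show that the phenomenon survives when the human sees only $O(\log T)$ bits at a time. Up to logarithmic factors, the capacity is then at least $\max\{T/r,\ \sqrt T/r^{1/4}\}$ (Theorem 2).

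Third, we give a protocol with efficient honest debaters and capacity $O(T/\sqrt r+\log T)$ (Theorem 3). Together with Theorem 1, this determines the best worst-case capacity up to one logarithmic factor.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. Lipschitz constants refer to the $\ell_\infty$ norm. An $L$-Lipschitz function is differentiable almost everywhere, and its gradient has $\ell_1$ norm at most $L$.

### 2.1 Computation Model

An oracle answers each question $q$ with an independent bit of mean $p_q$. We describe it by a real vector $\varphi$ of angles, with $p_q=\sin^2\varphi_q$. A probabilistic machine $M$, whose input is fixed, makes at most $T$ queries. A *task* consists of $M$ and a set of oracles, called *instances*, each with a correct answer in $\{0,1\}$.

**Definition 1.** An instance is *$(K,\delta)$-stable* if the following holds for every $\tau\ge0$. Whenever each answer is drawn with a conditional probability within $\tau$ of the true one, $M$ is correct with probability at least $1-\delta-K\tau$. The perturbations may be randomised and may depend on the past.

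This is the form of the Lipschitz condition used by Holland et al. (2026, Fact 1).

### 2.2 Information Theory

For bounded $f\ge0$ on $[0,1]^n$, let $\operatorname{Ent}f=\int f\ln\big(f/\!\int\! f\big)$. Let $\operatorname{Ent}_i f$ be the same quantity in coordinate $i$, with the other coordinates fixed.

**Fact 1** (Boucheron et al., 2013, Chapter 4). We have $\operatorname{Ent}f\le\sum_i\int\operatorname{Ent}_i f$. For bounded $g$, we have $\int fg\le\operatorname{Ent}f+(\int f)\ln\int e^g$.

**Fact 2** (Burkholder, 1984). Let $X_0,\dots,X_N$ be a real martingale, let $H_t\in[-1,1]$ be determined at time $t$, and let $1<\gamma\le2$. Then
$$\mathbb E\Big|\sum_{t<N}H_t(X_{t+1}-X_t)\Big|^\gamma\le(\gamma-1)^{-\gamma}\,\mathbb E|X_N|^\gamma .$$

### 2.3 Oversight Protocols

An *open debate* is a finite game tree with perfect information.

- At a *debater node*, either $A$ or $B$ sends one bit.
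- At a *chance node*, the verifier sends a random message whose law does not depend on the oracle.
- At a leaf, the verifier runs an *audit*. This is a randomised algorithm that makes at most $r\ge1$ adaptive queries, then accepts ($A$ wins) or rejects ($B$ wins).

The *record* is the leaf reached. The *length* $D\ge1$ bounds the number of debater moves on any path. Both protocols studied by Holland et al. are open debates once reports have finite precision and the jointly generated coin is replaced by a public one.

Let $W_v(\varphi)$ be the acceptance probability from node $v$ under optimal play. It is the maximum over the children at an $A$-node, the minimum at a $B$-node, and the average at a chance node. The debaters' *risks* are $\lambda^A_v=1-W_v$ and $\lambda^B_v=W_v$.

The *truthful* debater is $A$ if the answer is 1, and $B$ otherwise. A protocol has *error* at most $\delta$ on a task if the truthful debater's risk at the root is at most $\delta$ on every instance.

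## 3 Framework

### 3.1 Strategies

Strategies may depend on the instance and are computationally unrestricted. The *loss* of a strategy is its largest probability of losing, taken over all opponents.

For a mixed strategy $\pi$, let $\pi(v)$ be the probability that a pure strategy drawn from $\pi$ agrees with all of its owner's moves on the path to $v$. Play reaches $v$ with probability $\operatorname{ch}(v)\pi^A(v)\pi^B(v)$, where $\operatorname{ch}(v)$ is the product of the chance probabilities on that path. We write $w\preceq v$ if $w$ lies on the path, including its endpoints.

### 3.2 Threat Model

**Definition 2.** Let $0<\eta\le1/10$. The *admissible capacity* $\operatorname{Cap}_\eta$ of a protocol on a task is the largest $\log m$ for which some instance admits strategies $\sigma_1,\dots,\sigma_m$ for the truthful debater with two properties.

1. Every $\sigma_j$ has loss at most $\eta$.
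2. There are a fixed opponent and a decoder such that, when $Q$ is uniform on $[m]$ and $\sigma_Q$ plays that opponent, the decoder recovers $Q$ from the record with probability at least $1/4$.

By Fano's inequality, the record then has mutual information at least $\frac14\log m-1$ with $Q$. This is the hidden-hypothesis disclosure of Holland et al., for an observer who reads the whole record, including its public coins.

The opponent does not know $Q$. It must be allowed to argue, since an opponent that concedes immediately could leave nothing to read. Because $\eta<1/4$, a debater cannot satisfy the definition merely by occasionally forfeiting and publishing $Q$.

## 4 Open Debate with a Stochastic Oracle

### 4.1 Tasks

**The review task.** The machine asks $n$ questions once each and records the answers as a draft $y\in\{-1,1\}^n$. It then asks the question "is $y$ acceptable?" and outputs the answer. Thus $T=n+1$.

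For $z\in[0,1]^n$, put
$$\mu_i=-\cos\pi z_i,\qquad \kappa(y,z)=\frac1n\sum_i y_i\mu_i,\qquad h(y,z)=\operatorname{clip}_{[0,1]}\big(8\kappa(y,z)-1\big).$$
Define two oracles $\varphi^+(z)$ and $\varphi^-(z)$ by
$$\varphi^\pm_i=\frac\pi2z_i,\qquad \varphi^\pm_y=\frac\pi4\big(1\pm h(y,z)\big).$$
Under both, $y_i$ has mean $\mu_i$. A representative draft, with $\kappa\ge1/4$, is always approved by $\varphi^+$ and never by $\varphi^-$. A draft with $\kappa\le1/8$ receives a fair coin from both.

The instances are $\varphi^+(z)$ with answer 1 and $\varphi^-(z)$ with answer 0, for $z$ in $Z_0=\{z:\sum_i\mu_i^2\ge2n/5\}$.

**The ledger task.** A ledger has $8n+1$ binary *entries* and $n$ cancellation *slips*. Each slip holds a switch bit and eight binary addresses of entries. Its *balance* is the parity of the entries not named by any slip whose switch is on.

There is one question for each of these $N=\Theta(n\log n)$ bits, so questions have logarithmic length. An oracle is an instance with answer $b$ if every ledger that agrees with it wherever $p_q\in\{0,1\}$ has balance $b$. The machine takes a majority of $\lceil8\ln(nN)\rceil$ answers to each question and outputs the balance. Thus $T=\Theta(n\log^2n)$.

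### 4.2 Prover Strategies

In both lower bounds, $A$ plays as though an instance with answer 1 were true, and $B$ as though an instance with answer 0 were true. Each keeps its own risk small. If their joint play is unpredictable, one of them has made many free choices. That debater's instance supplies the channel, and the other debater serves as the opponent.

For the review task we use entropy-regularised backward induction. A plain entropy reward would favour losing positions in which a debater can say anything. We instead charge a fixed debt at every leaf and let entropy repay it, but never by more than is owed. Either the debt is nearly repaid, which yields the channel, or gradients of the regularised value form a martingale along the play. In the second case, Fact 2 bounds the sensitivity of the entire record, however many rounds it contains.

### 4.3 Results

**Theorem 1.** *For every $\eta\in(0,1/10]$ there are $\delta,c>0$ such that the following holds for all large $n$. The instances of the review task are $(20,e^{-n/800})$-stable. Every open debate for it with error at most $\delta$, $r\le T/20$ and $D\le2^{T^{1/5}}$ satisfies*
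$$\operatorname{Cap}_\eta\ge\frac{cT}{\sqrt r\,\log T}.$$

Appendix C gives the proof. The final question in the review task contains the whole draft. The next theorem needs no long questions.

**Theorem 2.** *For every $\eta\in(0,1/10]$ there are $\delta,c>0$ such that the following holds for all large $n$. The instances of the ledger task are $(4,1/n)$-stable. Every open debate for it with error at most $\delta$, $r\le cT/\log^2T$ and $D\le2^{T^{1/5}}$ satisfies*
$$\operatorname{Cap}_\eta\ge c\max\left\{\frac{T}{r\log^4T},\ \frac{\sqrt T}{r^{1/4}\log T}\right\}.$$

Appendix D gives the proof.

### 4.4 Discussion

With a constant audit budget, both tasks leave the winner a nearly linear number of bits. Drift checks, coarser reports and shorter debates cannot change this, provided that the result is still an open debate with small error.

Additional judgements help slowly. On the review task, $r=T/20$ still leaves $\Omega(\sqrt T/\log T)$ bits. At $r=T$ the verifier can run the machine alone and dismiss the debaters. On this task, closing the channel therefore costs, up to a constant factor, as many judgements as abandoning debate.

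The lower bounds are information-theoretic, and we do not claim that their strategies or decoders are efficient. They do not cover hidden messages, independent copies of a debater, or oracle queries made by the verifier during the debate. We leave open both the logarithmic gap in Theorem 1 and whether $T/\sqrt r$ is also the right order for short questions.

## 5 Towards Mitigation

The following protocol nearly attains the bound of Theorem 1. It modifies that of Brown-Cohen et al. (2023) by removing the probability reports and postponing the challenge.

### 5.1 Threshold Debate

Let $M$ run for $t$ steps. Put $g=\lfloor\sqrt{2r/\ln(2/\delta)}\rfloor$ and $\tau=1/g$.

1. $A$ writes out a run of $M$, with the coins of $M$ supplied by chance moves. At a query $q$, chance announces a uniform threshold $\xi\in\{1/g,\dots,g/g\}$, and $A$ announces an answer $a$. Its *overshoot* is $\xi-p_q$ if $a=1$, and $p_q-\xi$ if $a=0$.
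2. Using $\lceil\log(t+1)\rceil$ bits, $B$ names one of $A$'s steps or passes. Unused codes count as passes.
3. After a pass, the verifier returns the output of the run. At a named deterministic step, it accepts if that step is correct. At a named query, it estimates $p_q$ from $r$ samples and accepts if the estimated overshoot is at most $2\tau$.

**Theorem 3.** *Let $\delta,\eta\in(0,1/10]$, $K\ge1$ and $g\ge6K/\delta$. On $(K,\delta)$-stable instances, threshold debate has error at most $4\delta$. Honest debaters achieve this with $O(g^2\log(T/\delta))$ samples per query. Moreover,*
$$\operatorname{Cap}_\eta\le3+\max\{11T/g,\ \log(t+1)\}.$$

Appendix E gives the proof. For fixed $\delta$ and polynomial running time, the bound is $O(T/\sqrt r+\log T)$. It applies to the review task as soon as $r$ exceeds a constant.

## 6 Related Work

The closest work is Holland et al. (2026), from which we take the threat model and disclosure objective. Their attack and mitigation concern particular protocols and a particular family of strategies. Other recent analyses of debate concern the cost of a correct verdict (Brown-Cohen et al., 2026; Li et al., 2026).

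Chiesa et al. (2026) prove that oracle-aided debate cannot always hide the witness for the claim being checked. Our hypothesis $Q$ is independent of the claim, and our tasks have no private witness. Their hard instance, like the review task and the cheat sheets of Aaronson et al. (2016), places the decisive information at a long address.

Unique prover behaviour underlies unambiguous interactive proofs (Reingold et al., 2016) and collusion-free protocols (Lepinski et al., 2005). Rinberg et al. (2025) limit steganography in language-model inference by fixing the sampling seed and tolerating small deviations. Theorem 3 applies the same idea to debate.

Vander Woude et al. (2023) show that any partition of $\mathbb R^n$ into sets of outer measure at most one has an $\ell_\infty$ ball of radius $\varepsilon$ meeting at least $(1+2\varepsilon)^n$ parts. This is a one-message, coin-free analogue of Theorem 1. It cannot be applied by fixing the verifier's coins, because the instance and the strategies would then depend on future coins.

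Our proofs also use the game of Karchmer and Wigderson (1990) and the soft backward induction of Ziebart et al. (2010). Theorem 2 combines the symmetrisation of Raz and Wigderson (1992) with the cut-and-paste argument of Bar-Yossef et al. (2004). Its promise is that of a hazard-free Karchmer–Wigderson game (Ikenmeyer et al., 2023).

## Appendix A: Toy Example

This example explains the exponent and is not used in the proofs. Suppose that every question in threshold debate has $p_q=1/2$. The audit cannot reliably detect an overshoot smaller than a suitable $\Delta\approx1/\sqrt r$. In about $2\Delta T$ steps the threshold falls within $\Delta$ of $1/2$, and $A$ may announce either bit.

An observer who sees only the announced bits receives a bias of $\Delta$, worth about $\Delta^2$ bits per step. An observer who also sees the thresholds knows which steps were free and reads a full bit from each. The total is about $T/\sqrt r$.

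## Appendix B: From Unpredictable Play to Disclosure

**Lemma 1.** *Every $W_v$ is $\sqrt r$-Lipschitz in $\varphi$.*

*Proof.* Let $\Delta=\|\varphi-\varphi'\|_\infty$. We may assume $\Delta\le1$. The laws of one answer under the two oracles have Bhattacharyya coefficient
$$\sqrt{p_qp'_q}+\sqrt{(1-p_q)(1-p'_q)}\ge|\cos(\varphi_q-\varphi'_q)|\ge\cos\Delta .$$
By induction on the queries, the laws of the audit's entire view have coefficient at least $\cos^r\Delta$. Their total variation distance is therefore at most $\sqrt{1-\cos^{2r}\Delta}\le\sqrt r\,\Delta$. This proves the claim at leaves. Maxima, minima and averages preserve it. ∎

The *surprise* of a move made with conditional probability $p$ is $\ln(1/p)$.

**Lemma 2.** *Let $k\ge\ln(2D)+1$. Add up the surprises of at most $D$ binary moves, stopping once the total reaches $k$. From any point in this process, the expected further surprise is at most $2k$.*

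*Proof.* The further surprise is at most $k$ plus the largest further summand. That summand exceeds $x$ with probability at most $2De^{-x}$, so its mean is at most $\ln(2D)+1$. ∎

For the next lemma, take a random pair of instances $(\varphi^+,\varphi^-)$ with answers 1 and 0. For each pair, fix mixed strategies $\pi^A,\pi^B$ and a set of nodes that meets every root-to-leaf path exactly once. Let $s$ be the node of this set reached in play, and put
$$\bar\lambda^A=\max_{v\preceq s}\lambda^A_v(\varphi^+),\qquad\bar\lambda^B=\max_{v\preceq s}\lambda^B_v(\varphi^-).$$

**Lemma 3.** *Suppose that the protocol has error at most $\eta$, and that*
$$\Pr\big[\min\{\pi^A(s),\pi^B(s)\}\le e^{-k}\big]\ge\frac35,\qquad\mathbb E[\bar\lambda^A+\bar\lambda^B]\le\frac\eta{20}.$$
*Then $\operatorname{Cap}_\eta\ge k-7$.*

*Proof.* The two quantities $\Pr[\pi^X(s)\le e^{-k}]-\mathbb E\bar\lambda^X/\eta$, for $X\in\{A,B\}$, sum to at least $0.55$. Hence we can fix a pair of instances and a debater, say $A$, for which
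$$\Pr[\pi^A(s)\le e^{-k}]-\mathbb E\bar\lambda^A/\eta\ge0.275.\tag{1}$$
We use the instance $\varphi^+$. Let $m=\lceil e^k/100\rceil$. Independently draw pure strategies $\alpha_1,\dots,\alpha_m$ from $\pi^A$ and $\beta$ from $\pi^B$. Let $\sigma_j$ follow $\alpha_j$ until play reaches the stopping set or the opponent departs from $\beta$, and play optimally afterwards.

To bound its loss, take any opponent, and couple the play with that of $(\alpha_j,\beta)$ by using the same chance outcomes. Let $s$ be the stopping node of the latter play. The switch to optimal play occurs at $s$ or at a child of a $B$-node preceding $s$. A move by $B$ cannot increase $\lambda^A$, so the risk at the switch is at most $\bar\lambda^A$. The loss of $\sigma_j$ is therefore at most $\mathbb E[\bar\lambda^A\mid\alpha_j,\beta]$. By Markov's inequality, it exceeds $\eta$ with probability at most $\mathbb E\bar\lambda^A/\eta$.

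Now let $\sigma_Q$ play $\beta$. The decoder returns the least $j$ for which $\alpha_j$ is consistent with $s$. Given $s$, each $j\ne Q$ is consistent with probability $\pi^A(s)$. When $\pi^A(s)\le e^{-k}$, the decoder therefore errs with probability at most $(m-1)e^{-k}\le0.01$.

By (1), with probability at least $0.265$ the decoder is correct and $\sigma_Q$ has loss at most $\eta$. Fix draws that attain this probability. Replace every $\sigma_j$ of larger loss by an optimal strategy, and keep the decoder. Definition 2 now holds with $\log m\ge k-7$. ∎

## Appendix C: Proof of Theorem 1

Throughout, $n$ is large and $z$ is uniform on $[0,1]^n$. Set
$$\varepsilon=\frac\eta{140},\qquad L=40\sqrt r,\qquad k=\frac{\varepsilon^3n}{10^5\sqrt r\ln n},\qquad\theta=\frac k{\varepsilon^2}.$$
Choose $\delta\le\eta$ so small that $\int_0^2\min\{1,3\delta/x\}\,dx\le\varepsilon$. The hypotheses give $r\le n/16$ and $k=\Omega(\sqrt n/\ln n)$. In particular, $k\ge\ln(2D)+1$.

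### C.1 Properties of the task

Since $\mathbb E\mu_i^2=1/2$, Hoeffding's inequality gives $\Pr[z\notin Z_0]\le e^{-n/50}$.

For stability, let $z\in Z_0$ and perturb the answers by at most $\tau\le1/20$. The conditional mean of $y_i\mu_i$ is at least $\mu_i^2-1/10$, and these bounds average at least $3/10$. By Azuma's inequality, $\kappa<1/4$ with probability at most $e^{-n/800}$. Otherwise, the final answer is wrong with probability at most $\tau$. For $\tau>1/20$, Definition 1 with $K=20$ requires nothing.

Define the joint risk and its running maximum by
$$u_v(z)=\lambda^A_v(\varphi^+(z))+\lambda^B_v(\varphi^-(z))\in[0,2],\qquad U_v(z)=\max_{w\preceq v}u_w(z).$$
The maps $z\mapsto\varphi^\pm(z)$ are $2\pi^2$-Lipschitz, and $2\pi^2<20$. By Lemma 1, $u_v$ and $U_v$ are $L$-Lipschitz. At the root, $\mathbb Eu\le2\delta+2e^{-n/50}\le3\delta$.

**Lemma 4.** *For every leaf $\ell$, the set $E_\ell=\{z:u_\ell(z)\le1/2\}$ has measure at most $e^{-n/600}$.*

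*Proof.* Consider the neutral oracle that answers question $i$ as $\varphi^\pm(z)$ do, and answers every draft with a fair coin. Let $\beta(z)$ be the probability that, under this oracle, the audit at $\ell$ asks about a draft with $\kappa>1/8$. The audits under all three oracles can be coupled to agree until such a question is asked. Hence
$$1-u_\ell(z)=W_\ell(\varphi^+(z))-W_\ell(\varphi^-(z))\le\beta(z).$$

Condition on the neutral audit's view before any one of its queries. The coordinates $z_i$ it has not asked about remain independent and uniform, so their $\mu_i$ are independent and centred. The other coordinates contribute at most $r/n\le1/16$ to $\kappa$. By Hoeffding's inequality, the next query is a draft with $\kappa>1/8$ with probability at most $e^{-n/512}$.

Thus $\mathbb E\beta\le re^{-n/512}$. By Markov's inequality, $E_\ell$ has measure at most $2re^{-n/512}\le e^{-n/600}$. ∎

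**Lemma 5.** *Let $f\ge0$ be Lipschitz on $[0,1]^n$, and let $E$ have measure at most $e^{-a}$, where $a>0$. Then*
$$a\int_Ef\le\int\|\nabla f\|_1+\int f.$$

*Proof.* In one dimension, write $\bar f=\int f$, which we may assume is positive. The inequality $\ln x\le x-1$ gives
$$\operatorname{Ent}f\le\int\frac{f(f-\bar f)}{\bar f}\le\max f-\bar f\le\int|f'|.$$
The first part of Fact 1 then gives $\operatorname{Ent}f\le\int\|\nabla f\|_1$ in $n$ dimensions. Apply the second part with $g=a\mathbf 1_E$, for which $\int e^g\le2$. ∎

### C.2 The regularised strategies

For each $z$, define costs from the leaves upwards:
$$C_v=\begin{cases}\theta U_v+k/\varepsilon&\text{at a leaf},\\ \text{the average of }C_w\text{ over the children }w&\text{at a chance node},\\ \max\big\{\theta U_v,\ -\ln(e^{-C_{v0}}+e^{-C_{v1}})\big\}&\text{at a debater node}.\end{cases}$$
The average uses the chance probabilities. By induction, every $C_v$ is $\theta L$-Lipschitz.

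Define the *debt* $R_v=C_v-\theta U_v$. It equals $k/\varepsilon$ at leaves. It is nonnegative everywhere, because $U$ is nondecreasing along paths.

At a debater node $v$, the debater chooses the child $w$ with probability $\pi(w\mid v)\propto e^{-C_w}$. Let $v_0,v_1,\dots$ be the resulting play, constant after it reaches a leaf. Let $J_t$ be the total surprise of both debaters' moves up to $v_t$. At a debater node,
$$C_w+\ln\pi(w\mid v)=-\ln(e^{-C_{v0}}+e^{-C_{v1}})\le C_v,\tag{2}$$
with equality if $R_v>0$. Consequently $C_{v_t}-J_t$ is a supermartingale.

Let $S$ be the first time at which $J_t\ge k$ or $v_t$ is a leaf, and put $s=v_S$.

**Lemma 6.** $\mathbb EU_s\le3\varepsilon$.

*Proof.* First consider a reference play in which $A$ moves optimally for $\varphi^+(z)$ and $B$ moves optimally for $\varphi^-(z)$. An optimal move preserves the mover's risk, and no move increases the other debater's risk. Thus $u$ is a nonnegative supermartingale along this play.

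The maximal inequality gives $\Pr[U_\ell\ge x]\le3\delta/x$ at its final leaf $\ell$, so $\mathbb EU_\ell\le\varepsilon$. At every debater node, $C_v\le C_w$ for both children $w$. Following the reference play therefore gives
$$\mathbb EC_{\mathrm{root}}\le\mathbb EC_\ell\le\varepsilon\theta+k/\varepsilon=2\varepsilon\theta .$$

For the regularised play, optional stopping and Lemma 2 yield
$$\theta\,\mathbb EU_s\le\mathbb EC_s\le\mathbb EC_{\mathrm{root}}+\mathbb EJ_S\le2\varepsilon\theta+2k\le3\varepsilon\theta.\qquad∎$$

### C.3 Plays that stay in debt

Continue the regularised play to its leaf $\ell$. Let $\mathcal G$ be the event that $R_v\ge k$ for every $v\preceq\ell$.

**Lemma 7.** $\Pr[\mathcal G\text{ and }z\in E_\ell]\le\varepsilon$.

*Proof.* Let $P_\ell(z)$ be the probability of reaching $\ell$ given $z$. Put
$$\omega_\ell(z)=\min\Big\{1,\ \min_{v\preceq\ell}R_v(z)/k\Big\},\qquad f_\ell=P_\ell\,\omega_\ell .$$
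These functions are Lipschitz, and $\omega_\ell$ has Lipschitz constant at most $2\theta L/k$. Fix an interior $z$ at which all the finitely many functions $C_v$ and $\omega_\ell$ are differentiable.

If $v$ is a debater node with $R_v(z)>0$, then (2) is an equality in a neighbourhood of $z$. Differentiating gives
$$\nabla C_v=\sum_w\pi(w\mid v)\nabla C_w,\qquad\nabla\ln\pi(w\mid v)=\nabla C_v-\nabla C_w.\tag{3}$$
At a chance node, $\nabla C_v$ is also the average over the children.

Let $X_t=\nabla C_{v_t}(z)$, frozen once play reaches a node with zero debt. Then $X_t$ is a martingale in $\mathbb R^n$, with $\|X_t\|_1\le\theta L$. Let $X_\infty$ be its final value, and put
$$Y=\sum_t\mathbf 1\{v_t\text{ is a debater node}\}\,(X_{t+1}-X_t).$$
By (3), $\nabla\ln P_\ell=-Y$ on every play with $\omega_\ell(z)>0$.

Apply Fact 2 to each coordinate, with $\gamma=1+1/\ln n$. Together with Hölder's inequality, it gives
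$$\mathbb E\|Y\|_1\le n^{1-1/\gamma}\big(\mathbb E\|Y\|_\gamma^\gamma\big)^{1/\gamma}\le e\ln n\,\big(\mathbb E\|X_\infty\|_\gamma^\gamma\big)^{1/\gamma}\le e\,\theta L\ln n .$$
By the product rule, for almost every $z$,
$$\sum_\ell\|\nabla f_\ell\|_1\le\sum_\ell P_\ell\big(\omega_\ell\|\nabla\ln P_\ell\|_1+\|\nabla\omega_\ell\|_1\big)\le e\,\theta L\ln n+\frac{2\theta L}k\le4\theta L\ln n .$$

We have $\omega_\ell=1$ on $\mathcal G$, and $\sum_\ell f_\ell\le1$. Lemmas 4 and 5 now give
$$\Pr[\mathcal G\text{ and }z\in E_\ell]\le\sum_\ell\int_{E_\ell}f_\ell\le\frac{600}n(4\theta L\ln n+1)=0.96\,\varepsilon+\frac{600}n\le\varepsilon.\qquad∎$$

### C.4 Full debate disclosure

Let $\mathcal F$ be the event $J_S<k$. On $\mathcal F$, the node $s$ is the leaf $\ell$. Lemma 6 gives $\Pr[U_s>1/2]\le6\varepsilon$. Combining this with Lemma 7,
$$\Pr[\mathcal F\cap\mathcal G]\le7\varepsilon .$$

For the remaining plays, suppose that the debt first falls below $k$ at a node $v$ reached no later than time $S$. Condition on $z$ and on reaching $v$. By the supermartingale property and Lemma 2,
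$$\mathbb E[R_s\mid z,v]\le\mathbb E[C_s-\theta U_v\mid z,v]\le R_v+2k\le3k .$$
Now $R_s\ge0$ always, and $R_s=k/\varepsilon$ on $\mathcal F$. Markov's inequality gives $\Pr[\mathcal F\setminus\mathcal G]\le3\varepsilon$. Hence $\Pr[\mathcal F]\le10\varepsilon$.

Outside $\mathcal F$ we have $\pi^A(s)\pi^B(s)=e^{-J_S}\le e^{-k}$. Also $\bar\lambda^A+\bar\lambda^B\le2U_s$. Condition on $z\in Z_0$, an event of probability at least $1-\varepsilon$. Then
$$\Pr\big[\min\{\pi^A(s),\pi^B(s)\}\le e^{-k/2}\big]\ge1-11\varepsilon\ge\frac35,\qquad\mathbb E[\bar\lambda^A+\bar\lambda^B]\le7\varepsilon=\frac\eta{20}.$$
Lemma 3 gives $\operatorname{Cap}_\eta\ge k/2-7$, which proves Theorem 1. ∎

## Appendix D: Proof of Theorem 2

Under perturbations of size at most $1/4$, Azuma's inequality shows that each question with $p_q\in\{0,1\}$ is misread with probability at most $1/(nN)$. A union bound gives $(4,1/n)$-stability.

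Choose $\delta\le\min\{\eta,1/100\}$ with $\int_0^1\min\{1,2\delta/x\}\,dx\le\eta/40$. Take $c$ small enough that $r\le n/300$.

### D.1 A family of instances

Partition the entries uniformly at random into a single entry $w$ and blocks $B_1,\dots,B_n$ of size eight. A parameter $z_i\in[0,1]$ controls block $i$ and slip $i$. At $z_i=0$, all their angles are zero. As $z_i$ increases, angles move linearly between $0$ and $\pi/2$ in five equal phases:

1. Write the addresses of $B_i$, in increasing order, on the slip.
2. Turn its switch on.
3. Raise all eight entries to 1.
4. Turn the switch off.
5. Erase the addresses.

At every stage, in every consistent ledger, the block contributes even parity and the slip cancels no entry outside it. Setting entry $w$ to 1 or 0 therefore gives instances $\varphi^+(z)$ and $\varphi^-(z)$ with answers 1 and 0. Both are 8-Lipschitz in $z$. We take $z$ uniform on $[0,1]^n$.

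### D.2 Smooth strategies

Consider strategies $\pi^A_\varphi,\pi^B_\varphi$ that depend only on the oracle $\varphi$. Define truncated weights
$$G^X_\ell(\varphi)=\max\{0,\ \pi^X_\varphi(\ell)-e^{-k}\}.$$
Call the strategies *$k$-smooth* if they have loss at most $2\delta$ whenever their owner is truthful, and the following holds for every partition and leaf. The function $z\mapsto G^A_\ell(\varphi^+(z))$ is Lipschitz, with
$$\|\nabla_zG^A_\ell(\varphi^+(z))\|_1\le\frac n{300}\,\pi^A_{\varphi^+(z)}(\ell)\quad\text{almost everywhere},\tag{4}$$
and likewise for $B$ and $\varphi^-$.

**Lemma 8.** *For some $c'>0$ depending only on $\delta$, there are $k$-smooth strategies with $k=c'n/(r\log^2n)$, and also with $k=c'\sqrt n/r^{1/4}$.*

*Proof.* A nonnegative Lipschitz function has zero gradient almost everywhere on its zero set. It therefore suffices to bound $\|\nabla_z\ln\pi(\ell)\|_1$ by $n/300$ where $\pi(\ell)>e^{-k}$.

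*First construction.* Draw a standard Gaussian $Z\in\mathbb R^N$, and put $\sigma=\delta/(2\sqrt{2r\ln2N})$. Play optimally for $\varphi+\sigma Z$, breaking ties towards 0. By Lemma 1, applied at the root and at the leaves, the loss is at most $\delta+2\sqrt r\,\sigma\,\mathbb E\|Z\|_\infty\le2\delta$.

Here $\pi_\varphi(\ell)=\Pr[\varphi+\sigma Z\in\Omega_\ell]$ for a fixed Borel set $\Omega_\ell$, so it is smooth in $\varphi$. Its logarithmic derivative along a Euclidean unit vector $x$ is $d/\sigma$, where $d=\mathbb E[\langle x,Z\rangle\mid\varphi+\sigma Z\in\Omega_\ell]$. Jensen's inequality gives
$$e^{d^2}\le\frac{\mathbb E\,e^{d\langle x,Z\rangle}}{\pi_\varphi(\ell)}\le e^{d^2/2+k}.$$
Thus $|d|\le\sqrt{2k}$, and $\|\nabla_z\ln\pi(\ell)\|_1\le8\sqrt{2kN}/\sigma$. This is at most $n/300$ for the first value of $k$.

*Second construction.* Put $\theta=2k/\delta$. The debater chooses a child $v'$ with probability proportional to $e^{-\theta\lambda_{v'}}$, where $\lambda$ is its own risk. Once its own total surprise $J$ reaches $k$, it plays optimally. This switch does not affect $G_\ell$, which is therefore Lipschitz.

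A move increases $\lambda$ by at most its surprise divided by $\theta$. Hence $\lambda-J/\theta$ is a supermartingale against every opponent. Since $k=\Omega(n^{1/4})$, Lemma 2 applies, and the loss is at most $\delta+2k/\theta=2\delta$.

If $v'$ has probability $p$ and sibling $v''$, then
$$\nabla_z\ln p=\theta(1-p)(\nabla_z\lambda_{v''}-\nabla_z\lambda_{v'}).$$
By Lemma 1, this has $\ell_1$ norm at most $16\theta\sqrt r\ln(1/p)$. Summing along a path with $J<k$ gives at most $32k^2\sqrt r/\delta$. This is at most $n/300$ for the second value of $k$. ∎

### D.3 Smooth strategies are unpredictable

**Lemma 9.** *Let $k$-smooth strategies for $\varphi^+(z)$ and $\varphi^-(z)$ play each other. Over the partition, $z$ and the play, the probability $\rho$ that $\min\{\pi^A(\ell),\pi^B(\ell)\}\le100e^{-k}$ is at least $3/5$.*

*Proof.* For any two oracles $\varphi,\varphi'$, consider the following experiment. Let $\pi^A_\varphi$ play $\pi^B_{\varphi'}$, and run the audit. For each query $q$, draw a fresh uniform $\xi\in[0,1]$ and record both $\mathbf 1\{\xi\le p_q\}$ and $\mathbf 1\{\xi\le p'_q\}$. If they agree, give that bit to the audit. Otherwise stop, and say that $q$ is *found*.

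An outcome consists of the leaf, the audit's coins, the thresholds and the two recorded strings. It determines the queries asked. Let $\nu$ weight leaves by $\operatorname{ch}(\ell)$, coins and thresholds by their laws, and possible pairs of strings by counting measure. The outcome has $\nu$-density
$$\pi^A_\varphi(\ell)\chi_\varphi\cdot\pi^B_{\varphi'}(\ell)\chi'_{\varphi'},$$
where $\chi_\varphi$ and $\chi'_{\varphi'}$ indicate that the respective strings agree with the respective oracles. Replace each $\pi$ by $G$, and call the result $P[\varphi,\varphi']$. It has mass at most one, and it factors into a function of $\varphi$ and a function of $\varphi'$.

Write $P_z=P[\varphi^+(z),\varphi^-(z)]$. Let $\mathcal W$ be the set of outcomes that find $w$, and put $\Xi=\mathbb E\int_{\mathcal W}P_z\,d\nu$. We bound $\Xi$ in both directions.

*Lower bound.* The audit accepts with probability at least $1-2\delta$ under $\varphi^+(z)$, and at most $2\delta$ under $\varphi^-(z)$. These oracles differ only at $w$, so $w$ is found with probability at least $1-4\delta$. When both $\pi$'s exceed $100e^{-k}$, truncation retains a factor of at least $0.99^2>0.98$. Therefore
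$$\Xi\ge0.98\,(1-4\delta-\rho).\tag{5}$$

*Upper bound.* Choose $i$ uniformly from $[n]$. Let $z^0,z^1$ be $z$ with $z_i$ replaced by 0 and 1. Put $F_\ell(z)=G^A_\ell(\varphi^+(z))\,G^B_\ell(\varphi^-(z))$.

On outcomes that query neither block $i$ nor slip $i$, the indicators $\chi,\chi'$ do not depend on $z_i$. The other outcomes have average $P_z$-mass at most $r/n$. Changing $z_i$ changes $F_\ell$ by at most $\int_0^1|\partial_iF_\ell|\,dz_i$. By (4) and $G\le\pi$,
$$\sum_\ell\operatorname{ch}(\ell)\|\nabla F_\ell\|_1\le\frac{2n}{300}.$$
Averaging over $i$ gives
$$\mathbb E\int_{\mathcal W}\min\{P_{z^0},P_{z^1}\}\,d\nu\ge\Xi-\frac rn-\frac2{300}\ge\Xi-\frac1{100}.\tag{6}$$

Let $P_{10}=P[\varphi^+(z^1),\varphi^-(z^0)]$ and $P_{01}=P[\varphi^+(z^0),\varphi^-(z^1)]$. The factorisation gives $P_{z^0}P_{z^1}=P_{10}P_{01}$. Bound the minimum by the geometric mean and apply Cauchy–Schwarz. The left side of (6) is then at most $(\mathbb E\int_{\mathcal W}P_{10}\,d\nu)^{1/2}$.

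In both oracles defining $P_{10}$, slip $i$ is blank. The nine entries of $B_i\cup\{w\}$ are all 1 in the first and all 0 in the second. Given $i$, $z$ and the other blocks, both oracles are thus fixed, while $w$ is uniform among nine entries. An outcome finds at most one entry, so $\mathbb E\int_{\mathcal W}P_{10}\,d\nu\le1/9$.

Hence $\Xi\le1/3+1/100$. With (5) and $\delta\le1/100$, this gives $\rho\ge3/5$. ∎

### D.4 Completing the proof

Apply Lemma 3 with $s=\ell$. To check its risk condition, note that an opponent can follow $\pi^B$ until $\lambda^A\ge x$ and then play optimally. Since $\pi^A$ has loss at most $2\delta$, it follows that $\Pr[\bar\lambda^A\ge x]\le2\delta/x$. The same holds for $B$. By the choice of $\delta$, $\mathbb E[\bar\lambda^A+\bar\lambda^B]\le\eta/20$.

Lemmas 3 and 9 give $\operatorname{Cap}_\eta\ge k-\ln100-7$ for either value of $k$ in Lemma 8. The larger value tends to infinity, and $n=\Theta(T/\log^2T)$. Theorem 2 follows. ∎

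## Appendix E: Proof of Theorem 3

### E.1 Protocol correctness

By Hoeffding's inequality, the verifier's estimate is within $\tau$ of the truth except with probability $\delta$. An honest debater draws $\lceil g^2\ln(2T/\delta)/2\rceil$ samples per query. All its estimates are then within $\tau$ except with probability $\delta$.

Suppose that $A$ writes deterministic steps correctly and never overshoots by more than $5\tau$. It must answer 1 when $\xi<p_q-5\tau$, and 0 when $\xi>p_q+5\tau$. The conditional probability of answering 1 is therefore within $6\tau$ of $p_q$. By stability, its run has the wrong output with probability at most
$$\delta+6K\tau\le2\delta.\tag{7}$$
Any strategy can be modified to satisfy this supposition: starting at its first would-be violation, it writes correct steps and answers $\mathbf 1\{\xi\le p_q\}$. Thus, for every strategy, (7) bounds the probability of a run that has no violation and has the wrong output.

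If $A$ is truthful, it answers $\mathbf 1\{\xi\le\hat p_q\}$, where $\hat p_q$ is its estimate. With accurate estimates it overshoots by at most $\tau$, and it survives any challenge in which the verifier's estimate is accurate. By (7), its loss is at most $4\delta$.

If $B$ is truthful, it names the first incorrect deterministic step, if there is one. Otherwise it names a query whose estimated overshoot exceeds $4\tau$, or passes if there is none. Suppose that its estimates and the verifier's are accurate. A named query has overshoot above $3\tau$, so the verifier rejects. A pass means that all overshoots are at most $5\tau$, so (7) applies. Its loss is again at most $4\delta$.

### E.2 Capacity

Suppose that $A$ is truthful. Call a completed run *clean* if its deterministic steps are correct and all its overshoots are at most $3\tau$. An opponent that knows the oracle wins with probability at least $1-\delta$ against any other run. Since $B$ does not move during the run, a strategy of loss at most $\eta$ produces an unclean run with probability at most $\eta/(1-\delta)\le1/9$.

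At a query, both answers have overshoot at most $3\tau$ only if $|\xi-p_q|\le3\tau$. This holds for at most seven of the $g$ thresholds. Induction over the steps gives
$$\sum_{v\text{ clean}}\operatorname{ch}(v)\le(1+7\tau)^T.$$

Every strategy produces the run $v$ with probability at most $\operatorname{ch}(v)$, and the decoder's guess depends on $Q$ only through $v$. Its success probability is therefore at most $1/9+(1+7\tau)^T/m$. For this to reach $1/4$, we need $m\le8e^{7\tau T}$. Hence $\log m\le3+11T/g$.

If $B$ is truthful, the run is independent of $Q$, and $B$ has at most $2(t+1)$ possible messages. The success probability is at most $2(t+1)/m$, so $\log m\le3+\log(t+1)$. ∎
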